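\documentclass{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noadjust]{cite}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\kl}{\mathbb{D}}
\newcommand{\klr}{\overline{\mathbb{D}}}
\newcommand{\vect}{\boldsymbol{t}}
\newcommand{\vecp}{\boldsymbol{p}}
\newcommand{\vecq}{\boldsymbol{q}}
\newcommand{\Da}{D^{\mathrm{a}}}
\newcommand{\Ds}{D^{\mathrm{s}}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\rd}[1]{\lfloor #1\rfloor_u}

\title{Hidden States as a Substitute for Precision: $M$-Type Approximation of Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An irreducible finite Markov chain $T$ is to be approximated by a hidden Markov model $P$ with $k$ states whose transition probabilities are multiples of $1/M$, with $M$ fixed. It is shown that $T$ has an exact representation if and only if its cycle probabilities satisfy an integrality condition. If the condition fails, the spectral radius $\rho$ of the transition graph is a sharp threshold. For $M\le\rho$, the informational divergence rate $\klr(T\Vert P)$ is bounded away from zero. For $M>\rho$ and large $k$, the least divergence rate in either direction lies between $\exp(-Ck)$ and $\exp(-k/\log^Ck)$. In particular, precision $n+1$ gives almost exponential accuracy for every memoryless source on $n$ letters. For a positive memoryless source with entropy $H<\log M<\log n$, the least value of $\klr(P\Vert T)$ decays polynomially in $k$, and its exponent is determined.
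\end{abstract}

\section{Introduction}
This work studies how well a random process can be modeled when the precision of the parameters is fixed and only the number of hidden states may grow. The \emph{target} $T$ is given by a finite, strongly connected directed multigraph $G$. Every edge $e$ carries a letter from $\{1,\dots,n\}$ and a probability $t_e>0$, and the probabilities leaving a vertex sum to one. The target emits the letters along a random walk started in the invariant distribution $\mu$. We write $\rho$ for the spectral radius of the adjacency matrix of $G$. For a Markov chain, $G$ has an edge $a\to b$ with letter $b$ whenever $T_{ab}>0$, so that $\rho\le n$. A memoryless source with positive distribution $\vect$ has $\rho=n$.

Fix an integer $M\ge2$. A distribution is \emph{$M$-type} if its entries are multiples of $1/M$. An \emph{$M$-type model} $P$ is a hidden Markov model in which, for every state, the joint distribution of the letter and the next state is $M$-type. Equivalently, every state has $M$ equally likely outgoing edges, each with a letter. The model is thus a finite automaton that reads one uniform digit from $\{0,\dots,M-1\}$ per output letter. Its initial distribution is arbitrary, and it need not be irreducible. With $T^L$ and $P^L$ denoting the laws of the first $L$ letters, let $\klr(T\Vert P):=\limsup_L\kl(T^L\Vert P^L)/L$ and
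\begin{subequations}\label{eq:costs}
\begin{align}
\Da_k&:=\inf_P\klr(T\Vert P)\label{eq:analysis}\\
\Ds_k&:=\inf_P\klr(P\Vert T)\label{eq:synthesis}
\end{align}
\end{subequations}
where the infima are over $M$-type models with at most $k$ states. Logarithms are natural unless a base is shown. The cost~\eqref{eq:analysis} is the redundancy of compressing $T$ with the model, and~\eqref{eq:synthesis} is the error of synthesizing $T$.

For a single distribution, optimal $M$-type approximation is well understood~\cite{Reznik,BG,GB,Saad}. Geiger and B\"ocherer~\cite{GB} minimized $\kl(\vect\Vert\vecp)$ greedily, applied their algorithm to the rows of a transition matrix, and proposed hidden Markov models as the next case to study. In this line of work, the error is reduced by increasing the precision.

Memory has been used extensively in random number generation. The exact samplers of~\cite{KY,HH} and the limited-precision version~\cite{UL} read a variable number of digits per output. For such exact samplers, \cite{DS,DHS,DSlower} give upper and lower bounds of order $\log(1/\varepsilon)$ on the number of memory bits needed for an entropy loss $\varepsilon$. Resolvability codes~\cite{HV} have a fixed rate, but an automaton that stores their blocks has a number of states exponential in the block length. Exact finite codings between Markov measures, and the arithmetic obstructions to them, are studied in symbolic dynamics~\cite{Marcus,BT}. To the best of our knowledge, the decay of~\eqref{eq:costs} with $k$ has not been determined before.

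We show that hidden states replace precision at an almost exponential rate. Sec.~\ref{sec:tools} presents the two parts of our construction, a greedy grouping algorithm and a sampler based on fast polynomial multiplication. In Sec.~\ref{sec:bounds}, we combine them to bound both costs by $\exp(-k/\log^Ck)$ whenever $M>\rho$. For Markov targets, we characterize exact representability. For all other Markov targets, we prove a lower bound $\exp(-Ck)$ and show that~\eqref{eq:analysis} cannot vanish if $M\le\rho$. Finally, we find the exponent of~\eqref{eq:synthesis} for positive memoryless targets with $H(\vect)<\log M<\log n$.

\section{Greedy Grouping and Catalytic Sampling}\label{sec:tools}
We begin with a case in which the effect of hidden states can be checked by hand.

\begin{example}\label{ex:coin}
Let $T$ be a fair coin with letters $0$ and $1$, let $M=5$, and take states $0,\dots,k-1$. Every state has two loops with letter $0$ and an edge with letter $1$ to the next state modulo $k$. Every state $j\ge1$ has one edge with each letter to $j-1$, and state $0$ has two loops with letter $1$. Give state $j$, and each edge leaving it, the weight $2^{-j}$. The edges with a given letter that enter $j$ weigh at most $\frac52 2^{-j}(1+2^{-k})$ in total. If the initial distribution is proportional to the weights, every word of length $L$ therefore has probability at most $2^{-L}(1+2^{-k})^L$. Hence $\Ds_k\le2^{-k}$, whereas $\Ds_1\approx0.02$.
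\end{example}

The state in Example~\ref{ex:coin} is nearly independent of the past output and nearly keeps its distribution. It acts like a catalyst in entanglement conversion~\cite{JP}, or like the state kept in randomness recycling~\cite{DS}. To handle arbitrary real probabilities and every $M>\rho$, we work in blocks. An \emph{emitter} produces the current block exactly, provided that its initial state has the right distribution. It leaves some digits unused, and from these a \emph{sampler} draws the initial state for the next block.

Let the block length $N$ be a multiple of an integer $r\ge2$. The emitter moves through layers of states $\Sset_N,\dots,\Sset_0$ and emits one edge of $G$ per step. A state $\sigma$ has a \emph{signature} $(a(\sigma),b(\sigma),w(\sigma))$, consisting of the first and last vertex of the path still to be emitted and a positive weight. The layers are built backwards by merging equal weights, in the spirit of Huffman coding. To \emph{execute} a pair $(e,\sigma)$ means to emit $e$ and move to $\sigma$.

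\begin{algorithm}[Greedy Grouping]\label{alg:group}
Let $\Sset_0$ contain one state with signature $(b,b,1)$ for each vertex $b$. For $i=1,\dots,N$, build $\Sset_i$ as follows.
\begin{enumerate}
\item List all pairs $(e,\sigma)$ with $\sigma\in\Sset_{i-1}$ and $e$ an edge from some vertex $a$ to $a(\sigma)$. Give such a pair the signature $(a,b(\sigma),t_ew(\sigma))$.
\item If $r$ does not divide $i$, then, as long as possible, remove $M$ pairs with a common signature $(a,b,w)$ from the list. Create a state with signature $(a,b,Mw)$ that reads a digit and executes the corresponding one of these pairs.
\item For each remaining pair, create a state with the same signature that always executes this pair.
\end{enumerate}
\end{algorithm}

In the $N/r$ steps with $r\mid i$ the emitter needs no digit. We call these steps \emph{idle}. Let $P_\sigma$ be the law of the path emitted from $\sigma$, and let $t(\gamma)$ be the product of the $t_e$ along a path $\gamma$. For $0\le\alpha<1$, let $\rho_\alpha$ be the spectral radius of the matrix $G_\alpha(a,b):=\sum_{e\colon a\to b}t_e^\alpha$, so that $\rho_0=\rho$.

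\begin{lemma}[Emitter]\label{lem:emit}
For every path $\gamma$ of length $i\le N$ in $G$,
\begin{equation}\label{eq:mixture}
\sum_{\sigma\in\Sset_i}w(\sigma)P_\sigma(\gamma)=t(\gamma).
\end{equation}
In particular, $w$ is a distribution on $\{\sigma\in\Sset_i\colon a(\sigma)=a\}$ for each $a$. If $\rho_\alpha<M^{1-\alpha}$, then $r$ can be chosen independently of $N$ such that
\begin{equation}\label{eq:moment}
\max_i\sum_{\sigma\in\Sset_i}w(\sigma)^\alpha\le N^{O(1)}.
\end{equation}
For $\alpha=0$, both $r$ and the implied constant depend only on $G$ and $M$.
\end{lemma}
\begin{proof}
See Appendix~\ref{proof:emit}.
\end{proof}

For $M>\rho$, a block of length $N$ thus requires only one draw from a distribution on polynomially many outcomes. The sampler makes this draw with the help of a \emph{register} that it passes on from block to block. Let $\lambda\ge2$ and $R\ge1$ be integers and let $\Lambda:=2^\lambda$. The register takes values in $\{\star,0,\dots,\Lambda-1\}$, with weights
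\begin{equation}
v_\star:=2R,\qquad v_j:=2^{-j}\quad(0\le j<\Lambda).
\end{equation}
Let $\pi$ be the distribution proportional to these weights.

\begin{lemma}[Sampler]\label{lem:sample}
There is an absolute integer constant $c$ with the following property. Let $R,M,h\le\Lambda$ and $h\ge\lambda^c$, and let $\vecq$ be a positive distribution on at most $R$ outcomes. Then there are two automata that start from a register value, read $h$ uniform digits, have at most $Rh\Lambda\lambda^c$ states per step, and end with an outcome $x$ and a new register value $j$. If the old value has law $\pi$, the laws $Q^\pm$ of their results satisfy, for all $(x,j)$,
\begin{subequations}\label{eq:sampler}
\begin{align}
Q^+(x,j)&\ge(1-2^{-\Lambda})\,q_x\pi_j\\
Q^-(x,j)&\le(1+2^{-\Lambda})\,q_x\pi_j.
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
See Appendix~\ref{proof:sample}.
\end{proof}

\begin{remark}
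Lemma~\ref{lem:sample} reaches accuracy $2^{-\Lambda}$ with a number of digits polylogarithmic in $\Lambda$. As in~\cite{KY}, the desired probabilities are assembled from their binary digits. Doing this separately for each $q_xv_j$ would take about $\Lambda^2$ states. The digits form a Toeplitz matrix, however, and the sampler performs a random walk on a circuit that multiplies by this matrix quickly.
\end{remark}

\section{$M$-Type Hidden Markov Approximation: Properties and Bounds}\label{sec:bounds}
Running emitter and sampler side by side gives a bound that holds for every single word.

\begin{proposition}[Approximation Bound]\label{prop:upper}
Let $T$ be a target on a strongly connected graph $G$, and let $M>\rho$. There are constants $C$ and $k_0$, depending only on $G$ and $M$, such that the following holds. For $k\ge k_0$ and $\varepsilon:=\exp(-k/\log^Ck)$, there are $M$-type models $P^+$ and $P^-$ with at most $k$ states and
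\begin{equation}\label{eq:pointwise}
P^+(x)\ge e^{-\varepsilon L}\,T(x),\qquad P^-(x)\le e^{\varepsilon L}\,T(x)
\end{equation}
for every $L$ and every word $x$ of length $L$. In particular, $\Da_k\le\varepsilon$ and $\Ds_k\le\varepsilon$.
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:upper}.
\end{proof}

\begin{remark}
No precision is concealed in the initial distribution. Starting $P^+$ uniformly, and $P^-$ in any one state of positive initial probability, changes~\eqref{eq:pointwise} only by factors independent of $L$. Moreover, including the last letter in the state turns either model into a function of a Markov chain with at most $nk$ states and $M$-type rows.
\end{remark}

We next show that, for Markov targets, neither the rate nor the threshold can be improved substantially. Call a Markov chain \emph{$M$-integral} if
\begin{equation}\label{eq:cycle}
M^\ell\,T_{a_0a_1}T_{a_1a_2}\cdots T_{a_{\ell-1}a_\ell}\in\mathbb{Z}
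\end{equation}
whenever $a_0=a_\ell$. It suffices to check the simple cycles. Let $H(T)$ denote the entropy rate.

\begin{proposition}[Markov Targets]\label{prop:markov}
Let $T$ be an irreducible finite Markov chain.
\begin{enumerate}
\item If $T$ is $M$-integral, some finite $M$-type model generates $T$ exactly.
\item If $T$ is not $M$-integral, there is a constant $C=C(T,M)$ such that $\Da_k\ge e^{-Ck}$ and $\Ds_k\ge e^{-Ck}$ for all $k$.
\item If $T$ is not $M$-integral and $M=\rho$, then $\Da_k\ge\log M-H(T)>0$ for all $k$. If $M<\rho$, then $\Da_k=\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:markov}. The first part is an application of state splitting~\cite{Marcus}.
\end{proof}

Thus, if $M>\rho$ and the chain is not $M$-integral, both costs equal
\begin{equation}
\exp\big(-k^{1+o(1)}\big).
\end{equation}
Equivalently, the least memory that achieves a divergence rate $\varepsilon$ is $(1+o(1))\log_2\log(1/\varepsilon)$ bits.

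\begin{example}
Let the target be memoryless with positive distribution $\vect$. By~\eqref{eq:cycle} with $\ell=1$, it is $M$-integral only if $\vect$ is already $M$-type. For $M=n$, no model improves on the uniform distribution, whose error $\log n-H(\vect)$ appears in~\cite[Ex.~2]{GB}. For $M=n+1$, the error is at most $\exp(-k/\log^Ck)$ for large $k$, uniformly in $\vect$. It is essential here that the states are hidden. If the past output determines the state, then every conditional distribution of the next letter is $M$-type, and $\klr(T\Vert P)\ge\Da_1$.
\end{example}

Synthesis remains possible below the threshold, but the error decays much more slowly. Let $H_\alpha(\vect):=\frac{1}{1-\alpha}\log\sum_it_i^\alpha$ be the R\'enyi entropy.

\begin{proposition}[Low Precision]\label{prop:low}
Let the target be memoryless with positive distribution $\vect$, and let $H(\vect)<\log M$. If $M<n$, then
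\begin{equation}\label{eq:renyi}
\Ds_k=k^{-(1-\beta)/\beta+o(1)}
\end{equation}
where $\beta\in(0,1)$ is the unique solution of $H_\beta(\vect)=\log M$. If $M=n$, then $\Ds_k$ decays faster than every power of $k$.
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:low}.
\end{proof}

The equation for $\beta$ is familiar from buffer overflow in variable-length coding~\cite{Jelinek}. Table~\ref{tab:summary} collects the memoryless case.

\begin{table}[t]
\caption{Optimal Errors for a Positive Distribution $\vect$ That Is Not $M$-Type.}
\label{tab:summary}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c||c|c}
Precision & $\Da_k$ & $\Ds_k$\\\hline
$M>n$ & $\exp(-k^{1+o(1)})$ & $\exp(-k^{1+o(1)})$\\\hline
$M=n$ & $\log n-H(\vect)$ & $k^{-\omega(1)}$\\\hline
$e^{H(\vect)}<M<n$ & $\infty$ & $k^{-(1-\beta)/\beta+o(1)}$\\\hline
\end{tabular}
\end{table}

\section{Outlook}
Propositions~\ref{prop:upper} and~\ref{prop:markov} leave a polylogarithmic gap in the number of states. Example~\ref{ex:coin} shows that it can be closed in some cases, and we do not know whether this is always possible. Our constants are large, so the construction is of asymptotic rather than immediate practical value.

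For a hidden Markov target, $\rho$ depends on the chosen graph, and we have shown only that $M>\rho$ is sufficient. The corresponding threshold of the process itself remains open, as does the exact order of $\Ds_k$ at $M=\rho$. One may also ask whether latent variables can replace precision in Bayesian networks in a similar way.

\appendix

\subsection{Proof of Lemma~\ref{lem:emit}}\label{proof:emit}
Equation~\eqref{eq:mixture} is clear for $i=0$, where paths are vertices. Every pair $(e,\sigma)$ is executed by exactly one state of $\Sset_i$. The weight of that state times the probability of executing the pair is $t_ew(\sigma)$. For a path $e\gamma$ of length $i$, the left-hand side of~\eqref{eq:mixture} is therefore $t_e\sum_{\sigma\in\Sset_{i-1}}w(\sigma)P_\sigma(\gamma)$, and~\eqref{eq:mixture} follows by induction. Summing over the paths that start in $a$ gives the second claim. In particular, all weights are at most one.

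Let $G$ have $E$ edges, and hence at most $E$ vertices. Every weight has the form $M^j\prod_et_e^{g_e}$ with exponents in $\{0,\dots,N\}$. There are thus at most $B:=E^2(N+1)^{E+1}$ signatures, and fewer than $MB$ pairs remain after the grouping in a non-idle step.

Let $Z_i(a)$ be the sum of $w(\sigma)^\alpha$ over the $\sigma\in\Sset_i$ with $a(\sigma)=a$. Grouping replaces $Mw^\alpha$ by $(Mw)^\alpha$. Hence, entrywise,
\begin{align}
Z_i&\le M^{\alpha-1}G_\alpha Z_{i-1}+MB\mathbf{1}&&\text{if }r\nmid i\\
Z_i&=G_\alpha Z_{i-1}&&\text{if }r\mid i.
\end{align}
Choose $r$ such that $\theta:=\rho_\alpha^rM^{(\alpha-1)(r-1)}<1$. Let $y$ be a positive right eigenvector of $G_\alpha$ and put $\zeta_i:=\max_aZ_i(a)/y_a$. Then $\zeta_{i+r}\le\theta\zeta_i+O(B)$, and $\zeta_i=O(B)$ for $i<r$. Thus $\zeta_i=O(B)$ for all $i$. For $\alpha=0$, none of these constants involves the $t_e$.\qed

\subsection{Proof of Lemma~\ref{lem:sample}}\label{proof:sample}
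All implied constants in this subsection are absolute. Put $u:=v_{\Lambda-1}$ and $\rd{z}:=u\lfloor z/u\rfloor$.

An \emph{addition circuit} is an acyclic directed multigraph with input nodes of values $v_0,\dots,v_{\Lambda-1}$, which have no incoming edges. The value of any other node is the sum of the values arriving on its incoming edges. It thus equals
\begin{equation}\label{eq:paths}
\sum_{i=0}^{\Lambda-1}v_i\cdot\#\{\text{paths from input $i$ to the node}\}.
\end{equation}
The \emph{size} is the number of edges, and the \emph{depth} is the length of a longest path.

\begin{lemma}\label{lem:circuit}
For every $y>0$, there is an addition circuit of size $\Lambda\lambda^{O(1)}$ and depth $\lambda^{O(1)}$ that has a node of value $\rd{y2^{-j}}$ for every integer $j$ with $u\le y2^{-j}<1$.
\end{lemma}

\begin{proof}
We use two elementary operations. First, by doubling and adding, a value can be multiplied by a non-negative integer at most $2^p$ with $O(p)$ edges. Second, for $j\le i$,
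\begin{equation}\label{eq:difference}
v_j-v_i=v_{j+1}+\dots+v_i.
\end{equation}
We precompute the sums of the inputs over all dyadic intervals of indices, using $O(\Lambda\lambda)$ edges. Each difference~\eqref{eq:difference} then costs $O(\lambda)$ edges.

We also use fast polynomial multiplication~\cite{CK}, in the following form. Two integer polynomials with $m$ coefficients can be multiplied by a circuit of two-input additions, subtractions and multiplications of size $m\log^{O(1)}m$ and depth $\log^{O(1)}m$. The circuit is bilinear: each multiplication is applied to a linear form in the first polynomial and a linear form in the second.

Fix the first polynomial, with coefficients in $\{0,1\}$. Its linear forms become integers with $\log^{O(1)}m$ bits, so the multiplications can be replaced by additions and subtractions. Consequently, for $m\le\Lambda$, every $m\times m$ Toeplitz matrix with entries in $\{0,1\}$ can be applied to a real vector by a \emph{signed circuit} of $m\lambda^{O(1)}$ two-input additions and subtractions. Let the integer $d=\lambda^{O(1)}$ bound the depths of all these circuits, and put $K:=\lambda2^d$.

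The claim does not change if $y$ is multiplied by a power of two. We may thus assume that $y=K+K'+\phi$, with an integer $0\le K'<K$ and $0\le\phi<1$. Let $\phi_l:=\lfloor2^l\phi\rfloor\bmod2$. For $0\le j<\Lambda$,
\begin{equation}\label{eq:toeplitz}
\rd{y2^{-j}}=K'v_j+Kv_j+\sum_{j<i<\Lambda}\phi_{i-j}v_i.
\end{equation}

We split the sum as in on-line multiplication~\cite{FS}. Consider a dyadic interval of indices with left half $J$ and right half $I$, and let $g:=\min I$. A signed circuit of size $|I|\lambda^{O(1)}$ computes
\begin{equation}
z_j:=\sum_{i\in I}\phi_{i-j}v_i,\qquad j\in J.
\end{equation}
We now remove its subtractions. Give each of its inputs the number $\omega=1$, and each gate the sum of the numbers of its two arguments, so that $\omega\le2^d$ throughout. Represent a value $z$ by two nodes with values $z^\pm:=\omega v_g\pm z$. For the inputs $v_i$, $i\in I$, these are available by~\eqref{eq:difference}. For the gates, we use
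\begin{equation}
(z+\tilde z)^\pm=z^\pm+\tilde z^\pm,\qquad(z-\tilde z)^\pm=z^\pm+\tilde z^\mp.
\end{equation}
Since $j<g$ for $j\in J$, we can apply~\eqref{eq:difference} once more and obtain, by additions only,
\begin{equation}\label{eq:offset}
z_j^++\omega(v_j-v_g)+(2^d-\omega)v_j=z_j+2^dv_j
\end{equation}
where $\omega$ is the number of the gate computing $z_j$.

Each index $j$ lies in $\lambda$ dyadic intervals of length at least two. Add up~\eqref{eq:offset} for those that have $j$ in their left half, and add $2^dv_j$ for each of the others. Every $i>j$ is separated from $j$ by the midpoint of exactly one of these intervals. The result is thus the sum of the last two terms of~\eqref{eq:toeplitz}, and we add $K'v_j$. The intervals have total length $\Lambda\lambda$, so size and depth are as claimed.

Finally, there are fewer than $\Lambda$ required values with $j\ge\Lambda$. Each is $u$ times an integer smaller than $K$ and is obtained by doubling and adding. Negative $j$ do not occur because $y\ge1$.
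\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Call a result $(x,j)$ a \emph{bin}. Its \emph{demand} is $Y:=M^hq_xv_j$. Its \emph{supply} is the sum, over all old register values $i$, of $v_i$ times the number of digit strings leading from $i$ to the bin. The ratio of supply to demand is the probability of the bin divided by $q_x\pi_j$, and the total supply equals the total demand.

Choose $x^*$ with $q_{x^*}\ge1/R$ and call $(x^*,\star)$ the \emph{default bin}. We give every other bin the supply $\rd{Y}$ in the case of $Q^-$, and $\rd{Y}+u$ in the case of $Q^+$. All remaining strings lead to the default bin. The other bins then satisfy~\eqref{eq:sampler}. The default bin has demand at least $2M^h$, so its relative error is at most
\begin{equation}
\frac{R(\Lambda+1)u}{2M^h}=\frac{R(\Lambda+1)}{M^h}\,2^{-\Lambda}\le2^{-\Lambda}
\end{equation}
if $c\ge3$. It remains to realize these supplies.

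From the register value $\star$, send $\lfloor Y/2R\rfloor$ strings to each non-default bin. There are enough strings, because the demands of these bins sum to at most
\begin{equation}
M^h(2R+2-2Rq_{x^*})\le2RM^h.
\end{equation}
Let the strings of each bin be lexicographically consecutive. The automaton stores the bin once the digits read determine it, and otherwise stores these digits. At most $R(\Lambda+1)$ prefixes of each length leave the bin undetermined, so this takes at most $2R(\Lambda+1)$ states per step.

The other register values must supply
\begin{equation}\label{eq:rest}
\rd{Y}-2R\lfloor Y/2R\rfloor
\end{equation}
to each non-default bin, plus $u$ in the case of $Q^+$. We build an addition circuit that has, for each such bin, a \emph{terminal} node with this value and no outgoing edges. The bins with $j\ne\star$ and $u\le Y<1$ are served by Lemma~\ref{lem:circuit} with $y=M^hq_x$. For $Y<u$, the value~\eqref{eq:rest} is zero. At most $R(h\lambda+2)$ bins remain. For each of them,~\eqref{eq:rest} is a multiple of $u$ in $[0,2R)$, hence a sum of at most $2R+\Lambda$ inputs. The additional $u$ costs one edge per bin. The total size is $Rh\Lambda\lambda^{O(1)}\le\Lambda^{O(1)}$.

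Replace the outgoing edges of each node by a binary tree, so that all out-degrees are at most two. This preserves the path counts in~\eqref{eq:paths}, at most doubles the size, and multiplies the depth by $O(\lambda)$. For a large enough absolute constant $c$, the depth is now at most $\lambda^c\le h$.

Number the outgoing edges of each node starting from $0$. From register value $i$, the automaton starts at input $i$ and follows the edge named by each digit. At a terminal it stays if the digit is $0$. In all other cases it moves to the default bin and remains there. After $h$ digits, it is at a terminal or in the default bin. Every path from input $i$ to a terminal corresponds to exactly one string, namely its edge numbers followed by zeros. By~\eqref{eq:paths}, each terminal receives a supply equal to its value. The bound on the number of states follows from the size of the circuit.
\end{proof}

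\subsection{Proof of Proposition~\ref{prop:upper}}\label{proof:upper}
Take $r$ from Lemma~\ref{lem:emit} with $\alpha=0$, and put $h:=\lambda^c$ and $N:=rh$. By~\eqref{eq:moment}, every layer has at most $R=\lambda^{O(1)}$ states. For large $\lambda$, Lemma~\ref{lem:sample} provides, for each vertex $b$, a sampler for the distribution $w$ on $\{\sigma\in\Sset_N\colon a(\sigma)=b\}$. All these samplers use the same $\pi$.

The state of the model consists of an emitter state $\sigma$ and a state of the sampler for $b(\sigma)$. Note that $b(\sigma)$ is constant during a block. In each step, the model outputs the letter of the emitted edge. It hands the digit to the sampler in the $h$ idle steps and to the emitter otherwise. At the end of the block, the result of the sampler becomes the new emitter state and register value. The model starts from $(\sigma,j)$, $\sigma\in\Sset_N$, with probability $\mu_{a(\sigma)}w(\sigma)\pi_j$. It is $M$-type and has at most $NR\cdot Rh\Lambda\lambda^c\le\Lambda\lambda^{C'}$ states, where $C'$ depends only on $G$ and $M$.

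Let $P^+$ use the samplers $Q^+$. Let $\sigma_m$ and $j_m$ be the emitter state and the register value at the start of block $m$. We always have $a(\sigma_{i+1})=b(\sigma_i)$. For every sequence with this property,~\eqref{eq:sampler} and induction on $m$ give
\begin{multline}
\Pr(\sigma_1,\dots,\sigma_m,j_m)\\
\ge(1-2^{-\Lambda})^{m-1}\mu_{a(\sigma_1)}\,\pi_{j_m}\prod_{i=1}^mw(\sigma_i).
\end{multline}
Emitter and sampler read disjoint digits. Given $\sigma_1,\dots,\sigma_m$, the emitted paths are therefore independent with laws $P_{\sigma_i}$. By~\eqref{eq:mixture}, a path $\gamma$ of length $mN$ starting in $a$ is emitted with probability at least $(1-2^{-\Lambda})^m\mu_at(\gamma)$.

For a word $x$ of length $L$, take $m=\lceil L/N\rceil\le L$ and sum over the paths whose letters begin with $x$. This yields $P^+(x)\ge\exp(-2^{1-\Lambda}L)\,T(x)$. The same argument with $Q^-$ yields $P^-(x)\le\exp(2^{-\Lambda}L)\,T(x)$.

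Given a large $k$, choose the largest $\lambda$ with $2^\lambda\lambda^{C'}\le k$. Then $\Lambda\ge\frac12k(1+\log_2k)^{-C'}$, and~\eqref{eq:pointwise} follows with $C=C'+1$.\qed

\subsection{Proof of Proposition~\ref{prop:markov}}\label{proof:markov}
We use two classical facts about a strongly connected multigraph with adjacency matrix $B$, where $By=My$ for a positive vector $y$.
\begin{itemize}
\item There is a unique stationary law of maximal entropy on its bi-infinite paths. It has entropy rate $\log M$ and is the random walk that takes each edge $a\to b$ with probability $y_b/(My_a)$~\cite{Parry}.
\item There is a strongly connected multigraph with constant out-degree $M$ and a map from its edges to those of $B$ that induces a bijection between the bi-infinite paths~\cite{Marcus},~\cite[Ch.~5]{LM}.
\end{itemize}

\begin{proof}[Proof of Part 1]
We look for positive numbers $y_a$ such that all $B_{ab}:=MT_{ab}y_a/y_b$ are integers. For any $y$, the product of the $B_{ab}$ along a closed walk in $G$ is a positive integer by~\eqref{eq:cycle}.

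Fix a vertex $o$. First let $y_a$ be the product of the entries of $MT$ along some path from $o$ to $a$. Each non-zero $B_{ab}$ is then a ratio of two products along closed walks, hence rational. For a prime $p$, let $d(a)$ be the least $p$-adic valuation of the product of the entries of $B$ along a walk from $o$ to $a$. The minimum exists because closed walks have non-negative valuation. For every edge, the valuation of $B_{ab}$ is at least $d(b)-d(a)$. Replacing $y_a$ by $y_ap^{d(a)}$ thus removes $p$ from all denominators, and it affects no other prime. After finitely many such steps, $B$ is an integer matrix.

Since $By=My$, both facts apply. The stationary uniform walk on the graph of out-degree $M$ has maximal entropy, and hence so has its image in $B$. The vertices of the image move from $a$ to $b$ with probability $B_{ab}y_b/(My_a)=T_{ab}$. Labeling each edge with the end vertex of its image gives the required model.
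\end{proof}

For the second part, we first separate every strongly connected model from $T$ on a short word. Fix a cycle $a_0,\dots,a_\ell=a_0$ for which the number $\kappa$ in~\eqref{eq:cycle} is not an integer. Let $x_j$ be the word $a_0(a_1\cdots a_\ell)^j$, so that $T(x_j)=\mu_{a_0}(\kappa/M^\ell)^j$.

\begin{lemma}\label{lem:separate}
There is a constant $C_1=C_1(T,M)$ such that every stationary, strongly connected $M$-type model $P$ with at most $k$ states satisfies
\begin{equation}
\max_{0\le j\le k}|P(x_j)-T(x_j)|\ge\Delta:=e^{-C_1k}.
\end{equation}
\end{lemma}

\begin{proof}
Let the integer matrix $A_a$ count the edges with letter $a$, and let $A:=A_{a_1}\cdots A_{a_\ell}$. By the Markov chain tree theorem, the invariant distribution is $\nu/Q$, where $\nu_i$ counts the spanning trees directed towards state $i$. Hence $\nu$ is an integer vector and $Q\le kM^k$. We have
\begin{equation}
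P(x_j)=\frac{z_j}{QM^{j\ell+1}},\qquad z_j:=\nu A_{a_0}A^j\mathbf{1}\in\mathbb{Z}.
\end{equation}
Suppose that the claim fails. Since $T(x_j)$ is a geometric sequence, we get for $0\le j<k$
\begin{equation}
|z_0z_{j+1}-z_1z_j|\le4\Delta Q^2M^{k\ell+2}<1
\end{equation}
if $C_1$ is large. The integers
\begin{equation}
z_0z_{j+1}-z_1z_j=\nu A_{a_0}A^j(z_0A-z_1I)\mathbf{1}
\end{equation}
thus vanish for $j<k$. By the Cayley--Hamilton theorem, they vanish for all $j$. For large $C_1$ we also have $z_0>0$, so $z_j=z_0(z_1/z_0)^j$. As all $z_j$ are integers, $z_1/z_0$ is an integer. But $z_1/z_0=M^\ell P(x_1)/P(x_0)=\kappa+O(\Delta)$, with a constant depending only on $T$ and $M$. This is impossible for large $C_1$.
\end{proof}

\begin{lemma}\label{lem:concentrate}
Consider a strongly connected hidden Markov model with at most $k$ states and edge probabilities at least $p$, started in any state. The relative frequency of a word $x$ among $L$ letters deviates from its stationary probability by $\xi>0$ or more with probability at most
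\begin{equation}
\exp\left(-\frac{\xi^2L}{2W^2}+o(L)\right),\qquad W:=|x|+4kp^{-k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $f(i)$ be the probability of emitting $x$ from state $i$, minus the stationary probability of $x$. Let $g(i)$ be the expected sum of $f$ over the states visited, starting from $i$, before a fixed state is hit. The expected hitting time is at most $kp^{-k}$, so $|g|\le kp^{-k}$. Since $f$ has stationary mean zero, $f=g-\Pi g$, where $\Pi$ is the transition matrix.

By telescoping, the expected number of occurrences of $x$ in any number of steps, from any state, is within $2kp^{-k}$ of its stationary value. A given position is covered by at most $|x|$ occurrences. Revealing one more edge therefore changes the conditional expectation of the total number of occurrences by at most $W$. The claim follows from the Azuma--Hoeffding inequality.
\end{proof}

\begin{proof}[Proof of Part 2]
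Let $P$ be any $M$-type model with at most $k$ states. Let $\mathcal{E}$ be the event that, in the second half of the first $L$ letters, each $x_j$ with $j\le k$ has relative frequency within $\Delta/2$ of $T(x_j)$.

At time $\lceil L/2\rceil$, the model is in a closed strongly connected component, except with probability at most $(1-M^{-k})^{\lfloor L/2k\rfloor}$. By Lemma~\ref{lem:separate}, $\mathcal{E}$ then requires the frequency of some $x_j$ to deviate by at least $\Delta/2$ from its stationary value in that component. Apply Lemma~\ref{lem:concentrate} to the component and to $T$. In both cases $W=e^{O(k)}$. Hence, for some $C=C(T,M)$,
\begin{equation}
\max\{P(\mathcal{E}),T(\mathcal{E}^c)\}\le\exp\big(-e^{-Ck}L+o(L)\big).
\end{equation}
By data processing,
\begin{align}
\kl(T^L\Vert P^L)&\ge-T(\mathcal{E})\log P(\mathcal{E})-\log2\\
\kl(P^L\Vert T^L)&\ge-P(\mathcal{E}^c)\log T(\mathcal{E}^c)-\log2.
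\end{align}
Divide by $L$ and let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Part 3]
The chain has $\Omega(\rho^L)$ words of length $L$ with positive probability, and a model has at most $kM^L$. This settles the case $M<\rho$.

Let $M=\rho$. Call a strongly connected component of the model \emph{full} if its paths produce all words of $T$. A full component is closed. Otherwise, the uniform walk would stay in it for $L$ steps with exponentially small probability, and it would have only $o(M^L)$ paths.

Moreover, a path in a full component is determined by its letters and its two end states. To see this, order the edges and suppose that two different paths agree in these data. The lexicographically first path producing a given word never contains the larger of the two. The uniform walk avoids a fixed path with exponentially small probability, so the component would again produce only $o(M^L)$ words.

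By irreducibility, some non-empty word $x$ of $T$ contains, for each component that is not full, a word that this component cannot produce. Draw $X_1,X_2,\dots$ from $T$, and let $\tau$ be the time at which the $k$-th disjoint occurrence of $x$ ends. Then $\mathbb{E}\tau<\infty$. A path of the model changes its component at most $k-1$ times. If it produces $X^\tau$, it therefore produces one occurrence of $x$ within a single component, and it is in a full component at time $\tau$.

Hence at most $kM^\tau$ paths from a given state produce $X^L$, so that $P(X^L)\le kM^{\tau-L}$. This gives $\klr(T\Vert P)\ge\log M-H(T)$. By the first fact above, applied to $G$, this bound is positive unless $T_{ab}=y_b/(My_a)$ on all edges. In that case, every non-zero number in~\eqref{eq:cycle} equals one and $T$ is $M$-integral.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:low}}\label{proof:low}
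Since $H(\vect)<\log M\le\log n$, the distribution $\vect$ is not uniform. Thus $H_\alpha(\vect)$ decreases strictly and continuously from $\log n$ to $H(\vect)$ on $(0,1)$. This defines $\beta$ for $M<n$. For $M=n$, put $\beta:=0$.

\begin{proof}[Proof of the Lower Bound]
Let $M<n$. Define the distribution $q_i:=t_i^\beta M^{\beta-1}$ and let $\eta:=-\sum_iq_i\log t_i-\log M$. Then
\begin{equation}
\kl(\vecq\Vert\vect)=(1-\beta)\eta,\qquad H(\vecq)=\log M+\beta\eta.
\end{equation}
Thus $\eta\ge0$ and $H(\vecq)>H(\vect)$. It follows that $\vecq\ne\vect$ and $\eta>0$.

Fix $\xi>0$ and let $\ell:=\lceil(1+\xi)\log k/(\beta\eta)\rceil$. Take a type class of length $\ell$ whose type tends to $\vecq$ as $k\to\infty$. By~\cite[Ch.~11]{CT}, it has $M^\ell k^{1+\xi+o(1)}$ elements, and its probability under the target is
\begin{equation}
p:=k^{-(1+\xi)(1-\beta)/\beta+o(1)}.
\end{equation}
Any $\ell$ consecutive letters of a model take at most $kM^\ell$ values. For large $k$, they miss at least half of the class. Their divergence from the target is then at least $-\log(1-p/2)\ge p/2$. Divergence from a product law is superadditive over disjoint blocks, so $\Ds_k\ge p/(2\ell)$. Now let $\xi\to0$.
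\end{proof}

\begin{proof}[Proof of the Upper Bound]
Fix $\alpha\in(\beta,1)$ and represent the target by one vertex with $n$ loops. Then $\rho_\alpha<M^{1-\alpha}$. For small $\delta>0$, apply Lemma~\ref{lem:emit} with $N=rh$ and $h:=\lceil\log^2\delta\rceil$. Let $Z=N^{O(1)}$ be the bound in~\eqref{eq:moment}.

We first describe an ideal process. Partition $[0,1)$ into half-open intervals of lengths $w(\sigma)$, $\sigma\in\Sset_N$, in decreasing order. Regard the $h$ idle digits of a block as the leading digits of a uniform number $U$. Start the next block in the state whose interval contains $U$, and start the first block according to $w$. By~\eqref{eq:mixture}, the ideal output $Y_1,Y_2,\dots$ has exactly the target law. Since $\sum_et_e=1$, the emitter state has law $w$ in every layer.

After $j$ idle digits, $U$ is known to lie in a cell of length $M^{-j}$. If this cell lies within one interval, let the \emph{search state} be that interval. Otherwise, let it be the cell, and call it \emph{undecided}. The search state can be updated digit by digit.

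At most $ZM^{j\alpha}$ intervals have length at least $M^{-j}$. The others form a final segment of length at most $ZM^{-j(1-\alpha)}$. An undecided cell lies in this segment or contains the right endpoint of a long interval. There are hence at most $2ZM^{j\alpha}$ undecided cells, and the $\alpha$-th powers of the probabilities of all search states sum to at most $3Z$.

At each time, emitter state and search state are independent. The $\alpha$-th powers of the probabilities of their pairs thus sum to at most $3Z^2$. Call a pair \emph{rare} if its probability is less than $\delta$. At each time, at most $3Z^2\delta^{-\alpha}$ pairs are not rare, and the rare ones have total probability at most $3Z^2\delta^{1-\alpha}$. Call a block \emph{good} if no rare pair occurs in it and its final search state is decided. A block fails to be good with probability at most
\begin{equation}
\tau:=3(N+1)Z^2\delta^{1-\alpha}+2ZM^{-h(1-\alpha)}=\delta^{1-\alpha+o(1)}.
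\end{equation}

The model reads the same digits as the ideal process. It stores the position in the block together with one of the following:
\begin{enumerate}
\item[$(a)$] a pair that is not rare,
\item[$(b)$] a search state of probability at least $\delta$,
\item[$(c)$] nothing.
\end{enumerate}
It begins a block in mode $(a)$ if it holds a decided search state from the previous block and the resulting initial pair is not rare. Otherwise, it begins in mode $(b)$. Whenever an update would violate the condition of its mode, it switches to $(c)$ for the rest of the block. It outputs the letter of the emitter in mode $(a)$ and a fixed letter otherwise. This is an $M$-type model with at most $\delta^{-\alpha+o(1)}$ states.

The search state of a pair that is not rare has probability at least $\delta$. At the end of a good block, the model therefore holds the next ideal emitter state. If the next block is good as well, the model reproduces its ideal output. After the first block, the output $X_i$ of the model thus satisfies $\Pr(X_i\ne Y_i)\le2\tau$. Consequently,
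\begin{align}
\kl(P^L\Vert T^L)&=\sum_{i=1}^L\mathbb{E}\log\frac{1}{t_{X_i}}-H(X^L)\\
&\le\sum_{i=1}^L\left(\mathbb{E}\log\frac{t_{Y_i}}{t_{X_i}}+H(Y_i|X_i)\right)\\
&\le O(N)+L\cdot O\big(\tau\log(1/\tau)\big)
\end{align}
where the first inequality uses $H(X^L)\ge H(Y^L)-H(Y^L|X^L)$, and the second uses Fano's inequality and the positivity of $\vect$. Choosing $\delta=k^{-1/\alpha+o(1)}$ gives $\Ds_k\le k^{-(1-\alpha)/\alpha+o(1)}$. Letting $\alpha$ decrease to $\beta$ proves the upper bound in~\eqref{eq:renyi} and the claim for $M=n$.
\end{proof}

\end{document}
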